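# Distributional Advantages and the Continuous-Time Limit of Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning lets an agent rank actions by a statistic of the return, such as its conditional value-at-risk (CVaR). In continuous time, the distributional Hamilton-Jacobi-Bellman (HJB) equation covers only the evaluation of a fixed policy. We determine what distributional control becomes as the time $h$ between decisions vanishes, for uniformly elliptic diffusions on a torus of any dimension with controlled drift and volatility. We first show that under every measurable policy, one decision changes the integrated CDF of the return by $O(h)$, in a Hölder norm, outside an arbitrarily small set of states. At this scale there is a distributional analogue of the advantage, which leads to a distributional HJB equation for control. We then prove that risk-greedy categorical dynamic programming has fixed points, that they are precompact as $h\to0$ and the number of atoms grows at any rate, and that every limit solves this equation almost everywhere. No regularity of the policies or return distributions is assumed.

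## 1 Introduction

For a diffusion driven by a fixed policy, Wiltzer, Meger and Bellemare (2022) showed that the CDF of the return, when smooth enough, solves a linear PDE: the distributional HJB equation. Their theory stops at policy evaluation. A single action has no effect on the return in continuous time, so control calls for a distributional counterpart of the advantage of Baird (1993). They left its development open.

The question matters most for risk-sensitive agents. Such an agent stores a return distribution for each state and action, and chooses the action that maximizes a statistic $\rho$ of that distribution (Dabney et al., 2018). We call this rule *risk-greedy*. Wiltzer et al. (2024) showed that the action-conditioned distributions merge as $h\to0$. They also showed that, without ellipticity, the Wasserstein distance between them can be of order $\sqrt h$ although their means differ by $O(h)$. Alhosh et al. (2025) proved a consistency result for finite representations under a fixed policy. These works do not say whether risk-greedy control has a continuous-time limit, or which equation a limit would solve. This paper answers both questions for elliptic diffusions.

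**A distributional HJB equation for control.** We define a function-valued advantage, and an equation that couples the return distribution to a policy that is greedy for $\rho$. It covers CVaR, spectral risk measures and smooth functions of moments. For the mean it contains the classical HJB equation.

**An estimate for every policy.** Theorem 1 bounds the rescaled effect of one decision on the whole return distribution, uniformly in the policy, the timestep and the number of atoms. CVaR needs an estimate at all thresholds simultaneously, because it reads the distribution at a quantile that moves with the state.

**The high-frequency limit.** Theorem 2, our main result, shows that risk-greedy fixed points converge along subsequences, and that every limit solves the equation. In particular, the equation has a solution.

A risk-greedy policy need not maximize $\rho$ (Lim and Malik, 2022). It is a policy from which no brief deviation pays, that is, an equilibrium in the sense of time-inconsistent control. Björk, Khapko and Murgoci (2017) posed existence and convergence from discrete time as open problems of that theory. With controlled volatility, Lei and Pun (2023) proved local well-posedness, and global well-posedness is known when the costs depend on the initial time (arXiv:2612.24784). Wang et al. (2026) constructed relaxed equilibria for drift control under non-exponential discounting. Desmettre (2026) proved convergence of sampled equilibria, with a rate, near a given smooth equilibrium. To our knowledge, none of these results covers CVaR of the return, and the last one presupposes its limit.

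## 2 Setting

### 2.1 Continuous-time reinforcement learning

The state space is $\mathcal X=\mathbb R^d/\mathbb Z^d$. We regard functions on $\mathcal X$ as periodic functions on $\mathbb R^d$, and write $|E|$ for Lebesgue measure. The action space $\mathcal A$ is finite. Action $a$ has Lipschitz coefficients $b_a,\sigma_a$, a continuous reward $r_a$, a semigroup $P^a_t$, and a generator
$$\mathscr L_af=\langle b_a,\nabla f\rangle+\tfrac12\operatorname{Tr}(\sigma_a\sigma_a^\top\nabla^2f).$$
After rescaling time and rewards, the discount factor is $\gamma=e^{-1}$ and $0\le r_a\le1$. Returns then lie in $[0,1]$.

**Definition 1 (Controlled process).** A controlled process is a continuous adapted process $X$ in $\mathcal X$ and a progressive process $\Lambda$ in $\mathscr P(\mathcal A)$ such that $f(X_t)-\int_0^t\sum_a\Lambda_s(a)\mathscr L_af(X_s)\,ds$ is a martingale for all $f\in C^2(\mathcal X)$. Its truncated return and return are
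$$G_t=\int_0^te^{-s}\sum_a\Lambda_s(a)r_a(X_s)\,ds,\qquad G=G_\infty .$$

**Definition 2 (Realization).** A policy is a Borel map $\pi:\mathcal X\to\mathscr P(\mathcal A)$. A realization of $\pi$ is a Feller process $X$ such that $(X,\pi(\cdot\mid X))$ is a controlled process from every initial state. Its return distribution function is $\eta(x)=\operatorname{law}(G\mid X_0=x)$.

The two notions must be distinguished, because discontinuous diffusion coefficients need not determine a process when $d\ge3$ (Nadirashvili, 1997).

### 2.2 Distributional reinforcement learning

For $\nu\in\mathscr P([0,1])$, let $F_\nu$ be its CDF. We work with the *integrated CDF*
$$H_\nu(z)=\int_0^zF_\nu(y)\,dy=\int(z-y)_+\,\nu(dy),\qquad z\in[0,1],$$
and write $H(x,z)=H_{\eta(x)}(z)$. The Wasserstein distances are denoted $W_p$. In our normalization, the equation of Wiltzer et al. (2022) for a fixed generator $\mathscr L$ is
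$$\mathscr LF_{\eta(x)}(z)-(r(x)-z)\,\partial_zF_{\eta(x)}(z)=0.\tag{1}$$

Take a controlled process started at $x$ and a measurable $\eta:\mathcal X\to\mathscr P([0,1])$. Its *bootstrapped law* $\nu_t$ is the law of $G_t+e^{-t}Z$, where $Z\sim\eta(X_t)$ conditionally on the past. When the process plays $a$ throughout, we write $\nu_t=\mathcal T^a_t\eta(x)$.

Let $\mathcal I_N$ be piecewise linear interpolation on the grid $\{0,1/N,\dots,1\}$. The *categorical projection* (Bellemare et al., 2017) is defined by $\int\varphi\,d\Pi_N\nu=\int\mathcal I_N\varphi\,d\nu$. It rounds to the two neighbouring grid points without bias. We allow $N=\infty$, in which case both maps are the identity.

## 3 Distributional HJB Equations for Control

We make two assumptions throughout.

**Assumption 1.** There is $\lambda>0$ with $\sigma_a\sigma_a^\top\succeq\lambda I$ for all $a$.

**Assumption 2.** There are states $x_\pm$ with $\max_ar_a(x_-)<\min_ar_a(x_+)$.

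When the reward does not depend on the action, as in Wiltzer et al. (2022), Assumption 2 says only that it is not constant.

Constants $C,c>0$ and exponents $\theta,\varepsilon,\kappa\in(0,1]$ depend only on the model. They may change from line to line. Proofs not given here are in Appendix A, and the classical results they use are stated in Appendix B.

### 3.1 Admissible Objectives

Let $\mathscr P_*$ be the weak closure of the set of return laws of all controlled processes.

**Lemma 1.** Every $\nu\in\mathscr P_*$ satisfies $\nu(J)\le C|J|^\theta$ for all intervals $J$. If $r$ does not depend on the action, the support of $\nu$ is $[\min r,\max r]$.

**Definition 3 (Admissible objective).** A weakly continuous $\rho:\mathscr P([0,1])\to\mathbb R$ is admissible if each $\nu\in\mathscr P_*$ has a finite signed measure $w_\nu$ with the following property. Whenever $\nu_n,\nu_n'\to\nu$ weakly, $t_n\to0^+$, and $(H_{\nu_n'}-H_{\nu_n})/t_n\to D$ uniformly, we have
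$$\frac{\rho(\nu_n')-\rho(\nu_n)}{t_n}\to-\int D\,dw_\nu .$$

Recall (Rockafellar and Uryasev, 2002) that for $\alpha\in(0,1)$,
$$\mathrm{CVaR}_\alpha(\nu)=\max_{z\in[0,1]}\{z-H_\nu(z)/\alpha\},\tag{2}$$
and that the maximizers are the $\alpha$-quantiles $q_\alpha(\nu)$.

**Proposition 1.** The following objectives are admissible.

1. Any $C^1$ function of finitely many expectations $\int\varphi_i\,d\nu$ with $\varphi_i\in C^2$. This includes the mean, mean-variance and entropic criteria.
2. If $r$ does not depend on the action, $\mathrm{CVaR}_\alpha$, with $w_\nu=\delta_{q_\alpha(\nu)}/\alpha$, and every signed mixture $\int\mathrm{CVaR}_\alpha\,m(d\alpha)$ with $\int\alpha^{-1}|m|(d\alpha)<\infty$.

*Proof.* The first claim follows from $\int\varphi\,d\nu=\varphi(1)-\varphi'(1)H_\nu(1)+\int_0^1\varphi''H_\nu$.

For the second, (2) shows that $\mathrm{CVaR}_\alpha(\nu_n')-\mathrm{CVaR}_\alpha(\nu_n)$ lies between the values of $-(H_{\nu_n'}-H_{\nu_n})/\alpha$ at $q_\alpha(\nu_n)$ and at $q_\alpha(\nu_n')$. Both points converge to $q_\alpha(\nu)$, which is unique by Lemma 1. Mixtures follow by dominated convergence. ∎

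### 3.2 The Distributional Advantage

Let $\eta$ be the return distribution function of a realization. Call $x$ *regular* if the map $x'\mapsto H(x',\cdot)\in C[0,1]$ equals a quadratic polynomial in $x'$ up to an error $o(|x'-x|^2)$. At such a point, $\mathscr L_aH(x,\cdot)$ is computed from this polynomial.

**Definition 4 (Distributional advantage).** Let $S_a(x,z)=\int_{[0,z]}(r_a(x)-y)\,\eta(x,dy)$. At a regular point, the distributional advantage of $a$ and its $\rho$-advantage are
$$D_a(x,z)=\mathscr L_aH(x,z)-S_a(x,z),\qquad A_a(x)=-\int D_a(x,z)\,w_{\eta(x)}(dz).$$

The next lemma shows that $D_a$ is the rate at which playing $a$ changes the return distribution.

**Lemma 2.** Consider any controlled process started at a regular point $x$, and put $m_a(t)=\mathbf E\int_0^t\Lambda_s(a)\,ds$. Then, uniformly on $[0,1]$,
$$H_{\nu_t}=H(x,\cdot)+\sum_am_a(t)D_a(x,\cdot)+o(t).\tag{3}$$

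**Definition 5 (Distributional HJB equation for control).** A pair $(\pi,\eta)$ is a solution if $\eta$ is the return distribution function of a realization of $\pi$, and almost every $x$ is regular and satisfies
$$\sum_a\pi(a\mid x)\,D_a(x,\cdot)=0,\qquad\max_aA_a(x)=0.\tag{DHJB}$$

The first identity is (1) integrated in $z$. It gives $\sum_a\pi(a\mid x)A_a(x)=0$, so the second says that $\pi$ plays only maximizers of $A_a(x)$.

For the mean $V$ we have $w=\delta_1$ and $A_a=\mathscr L_aV+r_a-V$, so we recover the classical HJB equation. For CVaR, the second identity reads
$$\mathrm{CVaR}_\alpha(\eta(x))=r(x)-\frac1\alpha\min_a\mathscr L_aH(x,z)\Big|_{z=q_\alpha(\eta(x))}.$$

**Corollary 1 (No profitable deviation).** Suppose (DHJB) holds at a regular point $x$. Then every controlled process started at $x$ satisfies
$$\limsup_{t\downarrow0}\frac{\rho(\nu_t)-\rho(\eta(x))}{t}\le0.\tag{4}$$

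*Proof.* Any sequence $t_n\to0^+$ has a subsequence on which $m_a(t_n)/t_n\to p(a)\ge0$ for all $a$. By (3) and Definition 3, the quotient tends to $\sum_ap(a)A_a(x)\le0$. ∎

Controlled processes spend no time in null sets, by (B5). So from any initial state, the agent is at a point satisfying (4) at almost every time. Under drift control there is no exceptional set.

**Proposition 2.** If $\sigma_a$ does not depend on $a$, every solution satisfies (4) at every state.

## 4 Risk-Greedy Reinforcement Learning at High Frequency

Fix $h\in(0,1]$, $N\le\infty$ and a policy $\pi$. At each multiple of $h$, the *sampled process* draws an action from $\pi$ and holds it for time $h$. Categorical dynamic programming evaluates $\pi$ by solving
$$\zeta(x,a)=\Pi_N\mathcal T_h^a\eta(x),\qquad\eta(x)=\sum_a\pi(a\mid x)\,\zeta(x,a).\tag{5}$$
The solution exists and is unique, because the right side is an $e^{-h}$-contraction in $\sup_xW_1$. For $\beta\ge0$, we call $\pi$ *$\beta$-greedy* if
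$$\sum_a\pi(a\mid x)\,\rho(\zeta(x,a))\ge\max_a\rho(\zeta(x,a))-\beta h\qquad\text{for all }x.\tag{6}$$
The case $\beta=0$ describes the fixed points of risk-greedy dynamic programming, with ties broken at random.

**Proposition 3.** For every weakly continuous $\rho$ and all $h,N$, a $0$-greedy policy exists.

### 4.1 The Effect of One Decision

The sampled counterpart of $D_a$ is $\Delta_a(x,\cdot)=(H_{\zeta(x,a)}-H_{\eta(x)})/h$.

**Theorem 1 (Uniform advantage bound).** For all $h\in(0,1]$, $N\le\infty$, policies $\pi$ and $M>0$,
$$\Big|\Big\{x:\max_a\|\Delta_a(x,\cdot)\|_{C^\kappa[0,1]}>M\Big\}\Big|\le CM^{-\varepsilon}.$$

By (2), outside this set we have $|\mathrm{CVaR}_\alpha(\zeta(x,a))-\mathrm{CVaR}_\alpha(\eta(x))|\le Mh/\alpha$ for all $a$ and $\alpha$. Under ellipticity, CVaR action gaps therefore obey the same $O(h)$ scaling as expected-value action gaps.

The proof encloses each sampled expectation between a supersolution and a subsolution of an elliptic inequality, to which the estimate of Lin (1986) applies. The exponent $\varepsilon$ is too small for a union bound over thresholds $z$. We instead test all thresholds of one dyadic scale together using random signs, a device that goes back to Stein (1961). Lemma 1 supplies the cancellation.

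### 4.2 The Continuous-Time Limit

**Theorem 2 (Convergence to the distributional HJB equation).** Let $\rho$ be admissible, and let $h_n\to0$, $N_n\to\infty$ and $\beta_n\to0$. Let $\pi_n$ be $\beta_n$-greedy at $(h_n,N_n)$, with $\zeta_n$ given by (5). Then there are a subsequence, a policy $\pi$, and a realization of $\pi$ with return distribution function $\eta$ such that:

1. $\sup_{x,a}W_1(\zeta_n(x,a),\eta(x))\to0$;
2. from every initial state, the sampled state processes converge in law to the realization;
3. $(\pi,\eta)$ is a solution of (DHJB).

No relation between $N_n$ and $h_n$ is required, and $N_n=\infty$ is allowed. The standard bound on the categorical error (Rowland et al., 2018) does not give this, as it degenerates when $\gamma^h\to1$. Combining Theorem 2 with Proposition 3 gives existence.

**Corollary 2.** For every admissible $\rho$, (DHJB) has a solution. In particular, it has one for $\mathrm{CVaR}_\alpha$ with any continuous, nonconstant, action-independent reward.

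The difficulty in Theorem 2 is that the policies may oscillate on vanishing scales. The sampled advantages then need not converge, and we have no uniform integrability for them. We pass (6) to the limit by sliding paraboloids, as in Savin (2007). We count contact points in cubes of diameter $\sqrt h$, in the spirit of Caffarelli and Silvestre (2009). There are enough such cubes that one of them meets the good set of Theorem 1.

## 5 Conclusion

Risk-greedy distributional control of elliptic diffusions has continuous-time limits, and they solve a distributional HJB equation built from a distributional advantage. The categorical representation reaches these limits without tying the number of atoms to the decision frequency.

Several questions remain. We do not claim uniqueness, so convergence is along subsequences, and the limiting policy may be randomized. With controlled volatility, (4) is proved only almost everywhere. Our results concern fixed points, and do not show that a particular iteration finds one. Terminal boundaries, degenerate noise and discretization of the state are not treated.

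## Appendix A Proofs

### A.1 Proofs of Results in §3

**Proof of Lemma 1.** We begin with a tube estimate. Fix $0<\delta<T$, a time $t$ and a state $x'$. Let $\ell$ be the curve that moves along a shortest segment from $X_t$ to $x'$ during $[t,t+\delta]$ and then rests.

Put $e(\xi)=(\delta^2-|\xi|^2)_+$. The Itô drift of $e(X_s-\ell_s)^3$ is at least
$$12\lambda\,e\,(\delta^2-e)-C_\delta e^2\ge-K_\delta e^3 .$$
Hence $\exp(K_\delta s)\,e(X_s-\ell_s)^3$, stopped when it vanishes, is a submartingale. So, conditionally on the past at time $t$, with probability at least $\exp(-K_\delta T)$ the state stays within $\delta$ of $x'$ throughout $[t+\delta,t+T]$.

Let $r_-<r_+$ be the two sides of Assumption 2, and let $g=(r_+-r_-)/3$. The intervals $\Gamma_t=[G_t,G_t+e^{-t}]$ decrease in $t$ and contain $G$. Apply the tube estimate at $x_\pm$ with $\delta$ small and $T$ large. Each of the events
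$$\Gamma_{t+T}\subset G_t+e^{-t}[0,r_-+g],\qquad\Gamma_{t+T}\subset G_t+e^{-t}[r_+-g,1]$$
then has conditional probability at least $c$. An interval $J$ with $|J|<ge^{-t}$ misses one of the two right sides. By induction, $\Pr(\Gamma_{kT}\cap J\ne\emptyset)\le(1-c)^k$ whenever $|J|<ge^{-kT}$. This gives $\Pr(G\in J)\le C|J|^\theta$.

If $r$ does not depend on the action, the tube estimate also gives $\Pr(|G-r(x')|\le\delta')\ge c(\delta')>0$ for all $x'$ and $\delta'>0$. Both bounds are uniform over controlled processes, so they pass to weak limits. ∎

**A one-step identity.** Let $\tau=1-e^{-t}$ with $0<t\le1$. For Lipschitz $\varphi$ and $\bar r\in[0,1]$, define
$$\begin{aligned}\Psi_\varphi(\nu,\bar r)&=\frac1\tau\int\big[\varphi(y+\tau(\bar r-y))-\varphi(y)\big]\,\nu(dy)\\&=\frac1\tau\int_0^\tau\!\!\int(\bar r-y)\,\varphi'(y+s(\bar r-y))\,\nu(dy)\,ds.\end{aligned}\tag{7}$$
Write $u_\varphi(x)=\int\varphi\,d\eta(x)$. Since $G_t+e^{-t}Z=Z+\tau(G_t/\tau-Z)$,
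$$\int\varphi\,d\nu_t=\mathbf E\,u_\varphi(X_t)+\tau\,\mathbf E\,\Psi_\varphi(\eta(X_t),G_t/\tau).\tag{8}$$
If $\nu'\to\nu$ weakly and $\nu$ has no atoms, then $F_{\nu'}\to F_\nu$ uniformly. If also $\tau\to0$, the second form of (7) gives
$$\Psi_{(z-\cdot)_+}(\nu',\bar r)\to-\int_{[0,z]}(\bar r-y)\,\nu(dy)\quad\text{uniformly in }z,\bar r.\tag{9}$$

**Proof of Lemma 2.** Use (8) with $\varphi=(z-\cdot)_+$. Uniformly in $z$, the Taylor remainder of $H$ at $x$ is $o(|x'-x|^2)$ locally and $O(|x'-x|^2)$ globally. Since $\mathbf E|X_t-x|^4\le Ct^2$, it contributes $o(t)$. Itô's formula for the Taylor polynomial then gives
$$\mathbf EH(X_t,z)=H(x,z)+\sum_am_a(t)\mathscr L_aH(x,z)+o(t).$$
The map $\eta$ is weakly continuous at $x$, and $\eta(x)$ has no atoms by Lemma 1. Moreover $\mathbf EG_t=\sum_am_a(t)r_a(x)+o(t)$ and $\tau=\sum_am_a(t)+o(t)$. By (9), the last term of (8) is $-\sum_am_a(t)S_a(x,z)+o(t)$. ∎

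**Proof of Proposition 2.** A subscript $\pi$ denotes an average over $\pi(\cdot\mid x)$. The return $G^{(t)}$ earned from time $t$ onward satisfies $\frac d{dt}G^{(t)}=G^{(t)}-r_\pi(X_t)$. Differentiating $(z-G^{(t)})_+$ and using the Markov property gives
$$\mathbf E_xH(X_t,z)=H(x,z)+\mathbf E_x\int_0^tS_\pi(X_s,z)\,ds .$$
By (B5), the equation $U-\mathscr L_\pi U=(H-S_\pi)(\cdot,z)$ has a solution with $\|U\|_{W^{2,p}}\le C$, for a fixed $p>d$. Itô's formula and the last display give
$$U(x)=\mathbf E_x\int_0^\infty e^{-t}(H-S_\pi)(X_t,z)\,dt=H(x,z).$$
Thus $\mathscr L_\pi H=S_\pi$ almost everywhere. By Morrey's embedding, $B_a=\langle b_a,\nabla_xH\rangle-S_a$ is jointly continuous. At regular points, $D_a-D_{a'}=B_a-B_{a'}$.

Now repeat the proof of Lemma 2, applying Itô's formula to $H$ itself. At every $x$ we obtain
$$H_{\nu_t}-H(x,\cdot)=\sum_{a,a'}m_{aa'}(t)\,(B_a-B_{a'})(x,\cdot)+o(t),$$
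where $m_{aa'}(t)=\mathbf E\int_0^t\Lambda_s(a)\pi(a'\mid X_s)\,ds$.

If $\pi(a'\mid\cdot)=0$ almost everywhere near $x$, then $m_{aa'}(t)=o(t)$. Otherwise there are regular points $x_j\to x$ where (DHJB) holds and $\pi(a'\mid x_j)>0$, so that $A_a(x_j)\le A_{a'}(x_j)$. Apply Definition 3 to $\mathcal T^a_{t_j}\eta(x_j)$ and $\mathcal T^{a'}_{t_j}\eta(x_j)$, with $t_j\to0$ fast enough. This gives $-\int(B_a-B_{a'})(x,z)\,w_{\eta(x)}(dz)\le0$. We conclude as in Corollary 1. ∎

### A.2 Estimates for Sampled Diffusions

Let $\mathcal S_h$ be the set of Borel functions $u:\mathcal X\to[-1,1]$ with
$$\min_aP_h^au-h\le u\le\max_aP_h^au+h .$$
This set is closed under $u\mapsto-u$.

For $h\ge0$, let $\Theta_hu(x)\in[0,\infty]$ be the least $K$ for which some $p$ with $|p|\le K$ satisfies
$$|u(x')-u(x)-\langle p,x'-x\rangle|\le K(|x'-x|^2+h)\quad\text{for all }x'\in\mathbb R^d .$$
It is an extended seminorm in $u$. It is lower semicontinuous under pointwise convergence of $u$ and convergence of $h$. The definition also gives
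$$|P^a_hu(x)-u(x)|\le Ch\,\Theta_hu(x),\qquad\Theta_hu(x')\le5\,\Theta_hu(x)\ \text{ if }|x'-x|\le\sqrt h.\tag{10}$$

**Lemma 3 (Contact).** Let $u\in\mathcal S_h$ and $K\ge1$. Let $\psi\in C^2(\mathbb R^d)$ satisfy $\psi\le u$, $|\nabla\psi(x)|\le K$ and $\|\nabla^2\psi\|_\infty\le K$. Suppose $P^a_su(x)\le\psi(x)+h$ for some $a$ and some $s\in[0,h]$. Then the average of $u-\psi$ over $B(x,3\sqrt h)$ is at most $CKh$.

*Proof.* Put $g=u-\psi\ge0$, and let $\bar g$ be the average in question. On $B(x,\sqrt h)$, Itô's formula gives $|P_t^{a'}\psi-\psi|\le CKh$ for all $a'$ and $t\le h$. On that ball, by (B1),
$$g\ge\min_{a'}P_h^{a'}g-CKh\ge c\bar g-CKh .$$
The hypothesis and (B1) also give $CKh\ge P_s^ag(x)\ge c\inf_{B(x,\sqrt h)}g$. The two inequalities prove the claim. ∎

For $u\in\mathcal S_h$, define the envelopes
$$u_-=\inf_{a,\ 0<s\le h}(P^a_su-s),\qquad u_+=-(-u)_- .$$
They satisfy $-2\le u_-\le u\le u_+\le2$.

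**Lemma 4.** For $u\in\mathcal S_h$, $x\in\mathcal X$ and $K,R>0$:

(a) $|\{\Theta_hu>K\}|\le CK^{-\varepsilon}$;

(b) $\operatorname{osc}(R):=\sup_{B(x,R)}u_+-\inf_{B(x,R)}u_-\le C(R+h)^\theta$.

*Proof.* We first show that $u_-$ is a supersolution in the sense of Appendix B. The function $f=\min_aP^a_hu-h$ is continuous, and $u_-\le f\le u$. Hence $P^a_su-s\ge f-o(1)$ uniformly as $s\to0$.

It follows that $u_-$ is the uniform limit, as $\delta\to0$, of the continuous minima over $s\in[\delta,h]$. It also follows that at each $x$ the infimum is attained at some $a$ and some $s\in(0,h]$. The derivative in $s$ is nonpositive there, so $\mathscr L_aP^a_su(x)\le1$. Thus $P^a_su-s$ is the required function touching $u_-$ from above. The same argument applies to $-u_+$.

(a) We may assume $K\ge1$. By (B2), for $x$ outside a set of measure $CK^{-\varepsilon}$ there are paraboloids
$$\psi_\pm(x')=u_\pm(x)+\langle p_\pm,x'-x\rangle\pm K|x'-x|^2$$
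with $\psi_-\le u_-\le u_+\le\psi_+$ and $|p_\pm|\le CK$.

Since the infimum defining $u_-(x)$ is attained, Lemma 3 applies to $(u,\psi_-)$. It likewise applies to $(-u,-\psi_+)$. So the nonnegative convex quadratic $\psi_+-\psi_-$ has average at most $CKh$ on $B(x,3\sqrt h)$. Therefore
$$u_+(x)-u_-(x)\le CKh,\qquad|p_+-p_-|\le CK\sqrt h.\tag{11}$$
As $\psi_-\le u\le\psi_+$, we get $\Theta_hu(x)\le CK$.

(b) By (11), $u_+-u_-\le\sqrt h$ outside a set of measure $Ch^{\varepsilon/2}$. For $C'h^{\varepsilon/(2d)}\le R\le1/8$, this inequality therefore holds on at least half of $B(x,R)$.

The supersolutions $u_--\inf_{B(x,2R)}u_-$ and $\sup_{B(x,2R)}u_+-u_+$ are nonnegative on $B(x,2R)$. On that half of $B(x,R)$, their sum is at least $\operatorname{osc}(2R)-\sqrt h$. So one of them is at least half this number on a quarter of $B(x,R)$. By (B3), and since $\sqrt h\le CR$,
$$\operatorname{osc}(R)\le(1-c)\operatorname{osc}(2R)+CR .$$
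Iteration gives $\operatorname{osc}(R)\le CR^\theta$ in this range. Smaller radii follow by monotonicity, after decreasing $\theta$. ∎

### A.3 Proofs of Proposition 3 and Theorem 1

Let $(\eta,\zeta)$ solve (5), and put $\tau=1-e^{-h}$. For $\varphi=\mathcal I_N\varphi$, identity (8) becomes
$$\int\varphi\,d\zeta(x,a)=P^a_hu_\varphi(x)+\tau\,\mathbf E\,\Psi_\varphi(\eta(X_h),G_h/\tau).\tag{12}$$
Define
$$\|\varphi\|_*=\max\Big\{\|\varphi\|_\infty,\ \sup_{x,a,\bar r}|\Psi_\varphi(\zeta(x,a),\bar r)|\Big\}.$$
Averaging (12) over $\pi$ shows that
$$\|\varphi\|_*\le1\implies u_\varphi\in\mathcal S_h.\tag{13}$$
The hypothesis of (13) holds whenever $|\varphi|\le1$ and $\varphi$ is $1$-Lipschitz.

Let $(\eta^\infty,\zeta^\infty)$ solve (5) with the same $h,\pi$ and with $N=\infty$. These are return laws of sampled processes, so they lie in $\mathscr P_*$.

**Lemma 5.** For all $x,x',a,a'$ and all intervals $J$:

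(a) $W_2(\zeta(x,a),\zeta^\infty(x,a))\le N^{-1/2}$;

(b) $\zeta(x,a)(J)\le C(|J|+1/N)^\theta$;

(c) $W_1(\zeta(x,a),\zeta(x',a'))\le C(|x-x'|+h)^\theta$;

(d) $\|F_{\zeta(x,a)}-F_{\zeta(x',a)}\|_\infty\le C|x-x'|^\theta$.

*Proof.* (a) Let $E$ be the supremum of the squared distances. Use one path on $[0,h]$ for both laws, and couple the two continuation returns optimally. The point being rounded is within $\tau$ of a grid point. So the rounding error is conditionally centred, with variance at most $\tau/N$. By convexity of $W_2^2$, we get $E\le e^{-2h}E+\tau/N$. Hence $E\le1/N$.

(b) Widen $J$ by $N^{-1/3}$ on each side. Then use (a), Chebyshev's inequality and Lemma 1.

(c) It suffices to test with $1$-Lipschitz $\varphi=\mathcal I_N\varphi$ such that $\varphi(0)=0$. By (12), $\int\varphi\,d\zeta(x,a)$ lies between the envelopes of $u_\varphi$ at $x$. Apply Lemma 4(b).

(d) Let $s=|x-x'|$ and $W=W_1(\zeta(x,a),\zeta(x',a))$. If $s\ge h$, then $W\le Cs^\theta$ by (c). If $s<h$, write $\mathcal T_h^a=\mathcal T^a_s\mathcal T^a_{h-s}$. For $\varphi$ as in (c), identity (8) gives $\int\varphi\,d\zeta(\cdot,a)=P^a_sv+O(s)$ with $|v|\le1$. So $W\le C\sqrt s$ by (B1).

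It remains to bound the CDFs by a power of $W$. Put $\delta=\sqrt W$. If $\delta\ge1/N$, averaging over an interval of length $\delta$ and using (b) bounds their difference by $\delta+C\delta^\theta$. If $\delta<1/N$, both CDFs are constant on grid cells, so their difference is at most $NW\le\delta$. ∎

**Proof of Proposition 3.** We use the weak\* fixed-point method familiar from stochastic games (Nowak and Raghavan, 1992). Policies modulo null sets form a convex, weak\* compact, metrizable set. Since $X_h$ has a density, $\zeta^\pi$ depends only on the class of $\pi$.

Let $\pi_n\rightharpoonup\pi$. By Lemma 5(d), any subsequence has a further subsequence on which $\zeta^{\pi_n}$ converges uniformly. For every bounded random variable $Y$ we have $\mathbf E[\pi_n(a'\mid X_h)Y]\to\mathbf E[\pi(a'\mid X_h)Y]$, again because $X_h$ has a density. So the limit solves (5) for $\pi$. Hence $\zeta^{\pi_n}\to\zeta^\pi$ uniformly.

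Map $\pi$ to the set of policies $\pi'$ with
$$\int\sum_a\pi'(a\mid x)\Big[\max_{a'}\rho(\zeta^\pi(x,a'))-\rho(\zeta^\pi(x,a))\Big]dx=0 .$$
This map has nonempty convex values and a closed graph. It has a fixed point by the Kakutani-Fan-Glicksberg theorem. Modifying the fixed point on a null set makes it greedy everywhere and leaves $\zeta$ unchanged. ∎

**Lemma 6.** There is a measurable $K:\mathcal X\to[0,\infty]$ with $|\{K>M\}|\le CM^{-\varepsilon}$ for all $M>0$, such that
$$\Theta_h\big(H(\cdot,z')-H(\cdot,z)\big)(x)\le K(x)\,|z'-z|^\kappa\quad\text{for all }x,z,z'.\tag{14}$$
Moreover, $\|\Delta_a(x',\cdot)\|_{C^\kappa}\le C(1+K(x))$ whenever $|x'-x|\le\sqrt h$.

Theorem 1 is the case $x'=x$.

*Proof.* For $J=[z,z')$, put $\varphi_J=\mathcal I_N[(z'-\cdot)_+-(z-\cdot)_+]$. Then
$$u_{\varphi_J}=H(\cdot,z')-H(\cdot,z),\qquad0\le\varphi_J\le|J| .$$
The function $-\varphi_J'$ is the average of $\mathbf 1_J$ over grid cells, or $\mathbf 1_J$ itself if $N=\infty$. If $|J|\ge1/N$, it is at most $1$ and is supported on an interval of length $3|J|$. Otherwise it is at most $N|J|$ and is supported on an interval of length $2/N$. In both cases, (7) and Lemma 5(b) give
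$$|\Psi_{\varphi_J}(\zeta(x,a),\bar r)|\le C|J|^\theta.\tag{15}$$

*Step 1: random signs.* Let $J_1,\dots,J_{2^k}$ be the dyadic intervals of length $2^{-k}$. The functions $-\varphi_{J_j}'$ are nonnegative and sum to one, so $\sum_j|\Psi_{\varphi_{J_j}}|\le1$. Together with (15), this gives
$$\sum_j\Psi_{\varphi_{J_j}}(\zeta(x,a),\bar r)^2\le C2^{-\theta k},\qquad\sum_j\varphi_{J_j}(y)^2\le2^{-k}.$$

Let $\varphi=\sum_j\omega_j\varphi_{J_j}$ with independent uniform signs $\omega_j$. For all signs, $\varphi$ is $1$-Lipschitz and $\varphi'$ has total variation at most $2^{k+1}$. By the first form of (7), $\Psi_\varphi$ is $1$-Lipschitz in $\bar r$. By the second form, integration by parts and Lemma 5(d),
$$|\Psi_\varphi(\zeta(x,a),\bar r)-\Psi_\varphi(\zeta(x',a),\bar r)|\le C2^k|x-x'|^\theta .$$
So, up to an error $C2^{-k}$, the suprema in $\|\varphi\|_*$ may be restricted to a deterministic set of $C2^{Ck}$ points. The maximal inequality for sub-Gaussian variables yields, for some $\kappa\in(0,\theta/4)$,
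$$\mathbf E\|\varphi\|_*\le C\sqrt{k+1}\,2^{-\theta k/2}\le C2^{-2\kappa k}.$$

*Step 2: one scale.* Put $T_k(x)=\max_j\Theta_hu_{\varphi_{J_j}}(x)$. Fix $x$ and a maximizing index $j$. Flipping $\omega_j$ changes $u_\varphi$ by $\pm2u_{\varphi_{J_j}}$. By the triangle inequality, $\Theta_hu_\varphi(x)\ge T_k(x)$ with probability at least $1/2$. Fubini's theorem, (13), Lemma 4(a) and Jensen's inequality now give
$$|\{T_k>M2^{-\kappa k}\}|\le C\,(M2^{-\kappa k})^{-\varepsilon}\,\mathbf E\|\varphi\|_*^\varepsilon\le CM^{-\varepsilon}2^{-\kappa\varepsilon k}.$$

*Step 3: all scales.* Summing over $k$ shows that $K=C\sup_k2^{\kappa k}T_k$ has the stated tail. An interval with dyadic endpoints is a disjoint union of dyadic intervals, with at most two of each length. Subadditivity gives (14) for dyadic $z,z'$. Lower semicontinuity extends it to all $z,z'$.

Finally, (12), (10), (14) and (15) bound the $\kappa$-Hölder seminorm of $\Delta_a(x',\cdot)$ by $C(1+K(x))$. This function vanishes at $z=0$, so its full norm is bounded too. ∎

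### A.4 Proof of Theorem 2

We pass to subsequences without relabelling. The objects $\eta_n,H_n,K_n,\Delta_{n,a}$ are those of §A.3 for $(h_n,N_n,\pi_n)$.

**Step 1: the limiting process.** For $f\in C(\mathcal X\times\mathcal A)$ and $k\in\mathbb N$, write $f(x,\Lambda)=\sum_a\Lambda(a)f(x,a)$. For the $n$th sampled process, set
$$R_n^kf(x)=\mathbf E_x\int_0^\infty e^{-ks}f(X_s,\Lambda_s)\,ds .$$
Conditioning at time $h_n$ shows that $R^k_nf\in\mathcal S_{h_n}$ when $\|f\|_\infty\le1/2$. By Lemma 4(b) and a diagonal argument, $R_n^kf$ converges uniformly to a continuous function $R^kf$, for all $f$ and $k$.

The laws of the sampled pairs $(X,\Lambda)$ are tight, with the locally uniform topology for $X$ and the weak\* topology for $\Lambda$. Let $\mathsf Q$ be any limit point along initial states $x_n\to x$. Let $\mathcal F_t$ be generated by $X_s$ and $\int_0^s\Lambda$ for $s\le t$, and take the progressive version of $\Lambda$ given by left derivatives.

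The martingales of Definition 1 are bounded continuous functionals at each time, so $\mathsf Q$ is the law of a controlled process. The Markov property at the decision time $\lceil t/h_n\rceil h_n$ also passes to the limit. It gives
$$\mathbf E_{\mathsf Q}\Big[\int_0^\infty e^{-ks}f(X_{t+s},\Lambda_{t+s})\,ds\ \Big|\ \mathcal F_t\Big]=R^kf(X_t).\tag{16}$$

A bounded continuous function of $s$ is determined by its Laplace transform at the positive integers. Take $f\in C(\mathcal X)$. By (16) at $t=0$, the number $P_sf(x)=\mathbf E_{\mathsf Q}f(X_s)$ does not depend on the choice of $x_n$ or $\mathsf Q$. Thus the sampled expectations converge to $P_sf(x)$ along every $x_n\to x$, which makes $P_sf$ continuous.

By (16) at general $t$, we have $\mathbf E_{\mathsf Q}[f(X_{t+s})\mid\mathcal F_t]=P_sf(X_t)$. So $X$ is a Feller process whose law depends only on $x$, and the sampled state processes converge to it.

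**Step 2: the limiting policy.** Put $p_k(a\mid x)=kR^k\mathbf 1_a(x)$, where $\mathbf 1_a$ is the indicator of action $a$. Let $\pi(\cdot\mid x)$ be a Borel selection from the limit points of $p_k(\cdot\mid x)$ as $k\to\infty$.

By Lebesgue differentiation, for almost every $t$ we have $k\int_0^\infty e^{-ks}\Lambda_{t+s}\,ds\to\Lambda_t$ almost surely. By (16) and conditional dominated convergence, $p_k(\cdot\mid X_t)\to\Lambda_t$ almost surely. Hence $\Lambda_t=\pi(\cdot\mid X_t)$ for almost every $t$, and $X$ is a realization of $\pi$. This proves claim 2.

Let $\eta$ be its return distribution function. The return is a continuous functional of $(X,\Lambda)$, so $\eta_n^\infty(x_n)\to\eta(x)$ whenever $x_n\to x$. Therefore $\eta$ is continuous and the convergence is uniform. Lemma 5(a) and (c) then give claim 1. In particular, $H_n\to H$ uniformly.

**Step 3: regular points and the first identity.** By Fatou's lemma, $K_\infty=\liminf_nK_n$ is finite almost everywhere. Where it is finite, (14) passes to the limit:
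$$\Theta_0\big(H(\cdot,z')-H(\cdot,z)\big)(x)\le K_\infty(x)\,|z'-z|^\kappa.\tag{17}$$
Since $H(\cdot,0)=0$, (B4) shows that at almost every $x$, the function $H(\cdot,z)$ has a second-order expansion for every rational $z$.

By (17), the Taylor coefficients are $\kappa$-Hölder in $z$, so they extend to $[0,1]$. The remainders divided by $|x'-x|^2$ are then $\kappa$-Hölder in $z$, uniformly in $x'$. They tend to zero for rational $z$, hence uniformly. So almost every $x$ is regular.

At a regular $x$, apply Lemma 2 to the realization itself, for which $\nu_t=\eta(x)$. We get $\sum_am_a(t)D_a(x,\cdot)=o(t)$. Since $p_k(a\mid x)=k^2\int_0^\infty e^{-kt}m_a(t)\,dt$, it follows that $\sum_ap_k(a\mid x)D_a(x,\cdot)\to0$. Hence $\sum_a\pi(a\mid x)D_a(x,\cdot)=0$.

It remains to prove that $A_a\le0$ almost everywhere, for each $a$.

**Step 4: many contact points.** For each integer $M$, we may assume that $\mathbf 1_{\{K_n>M\}}$ has a weak\* limit $\chi_M$. Then $\int\chi_M\le CM^{-\varepsilon}$. So almost every $x_0$ is regular, is a Lebesgue point of every $\chi_M$, and satisfies $\inf_M\chi_M(x_0)=0$.

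Fix such an $x_0$ and an action $a$, and let $w=w_{\eta(x_0)}$. Multiplying $\rho$ by a positive constant, we may assume that $w$ has total variation at most $1$. Put
$$v_n=-\int H_n(\cdot,z)\,w(dz),\qquad v=-\int H(\cdot,z)\,w(dz).$$
By (13), $v_n\in\mathcal S_{h_n}$. Also $v_n\to v$ uniformly, and $v$ has a second-order expansion at $x_0$. By (B4), there is $\psi\in C^2(\mathbb R^d)$, constant outside a compact set, with $\psi\le v$ and $v-\psi=o(|\cdot-x_0|^2)$.

Fix $\delta\in(0,1)$ and write $h=h_n$. For $\xi\in B(x_0,R)$, let
$$\psi_\xi=\psi-\delta|\cdot-\xi|^2+c_\xi ,$$
where $c_\xi$ is chosen so that $\inf(v_n-\psi_\xi)=0$. Pick $x_\xi$ with $v_n(x_\xi)\le\psi_\xi(x_\xi)+\delta h$. Comparing the values of $v_n-\psi_\xi$ at $x_\xi$ and at $\xi$ gives
$$\delta|x_\xi-\xi|^2\le(v-\psi)(\xi)+2\|v_n-v\|_\infty+\delta h .$$
So for $R$ small and then $n$ large, every $x_\xi$ lies in $B(x_0,2R)$. Lemma 3 applies at $x_\xi$ with $s=0$ and with a constant $K_0$ depending only on $\psi$.

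Tile $\mathbb R^d$ by cubes of diameter $\sqrt h$. Suppose $x_\xi$ and $x_{\xi'}$ lie in the same cube. By Lemma 3, the average of $|\psi_\xi-\psi_{\xi'}|$ over $B(x_\xi,2\sqrt h)$ is at most $CK_0h$. The difference $\psi_\xi-\psi_{\xi'}$ is affine with gradient $2\delta(\xi-\xi')$, so
$$|\xi-\xi'|\le CK_0\sqrt h/\delta .$$
As $\xi$ ranges over $B(x_0,R)$, the points $x_\xi$ must therefore occupy at least $c\,\big(\delta R/(K_0\sqrt h)\big)^d$ cubes. Their union $U$ lies in $B(x_0,3R)$, and
$$|U|\ge c_0\,\delta^d\,|B(x_0,3R)|,$$
where $c_0>0$ is independent of $\delta$, $R$ and $n$.

**Step 5: greediness at a contact point.** Choose $M$ with $\chi_M(x_0)<c_0\delta^d/2$. For $R$ small and then $n$ large, the set $\{K_n>M\}$ cannot cover $U$. So some $x_\xi$ is within $\sqrt h$ of a point where $K_n\le M$. By Lemma 6, every $\Delta_{n,a'}(x_\xi,\cdot)$ has $C^\kappa$ norm at most $C(1+M)$. Since $v_n\ge\psi_\xi$, we also have
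$$(P^a_hv_n-v_n)(x_\xi)\ge(P^a_h\psi_\xi-\psi_\xi)(x_\xi)-\delta h .$$

Let $R\to0$, choosing $n$ large for each $R$. Along a subsequence we obtain points $x_n\to x_0$ with
$$\liminf_n\frac{(P^a_{h_n}v_n-v_n)(x_n)}{h_n}\ge\mathscr L_av(x_0)-C\delta.\tag{18}$$
By the Arzelà-Ascoli theorem, we may assume that $\Delta_{n,a'}(x_n,\cdot)\to\bar\Delta_{a'}$ uniformly for every $a'$. We may also assume that $\pi_n(\cdot\mid x_n)\to p$. The second equation of (5) gives $\sum_{a'}p(a')\bar\Delta_{a'}=0$.

By (6),
$$\sum_{a'}\pi_n(a'\mid x_n)\,\frac{\rho(\zeta_n(x_n,a))-\rho(\zeta_n(x_n,a'))}{h_n}\le\beta_n .$$
All these laws converge to $\eta(x_0)\in\mathscr P_*$, so Definition 3 applies to each quotient. We obtain
$$-\int\bar\Delta_a\,dw=-\sum_{a'}p(a')\int(\bar\Delta_a-\bar\Delta_{a'})\,dw\le0.\tag{19}$$

Finally, $H_{\Pi_N\nu}=\mathcal I_NH_\nu$, since both sides are piecewise linear and agree on the grid. The function $H_n$ is itself piecewise linear in $z$, and $S_a(x_0,\cdot)$ is continuous. So (8) and (9) give, uniformly in $z$,
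$$\Delta_{n,a}(x_n,z)=\frac{(P^a_{h_n}H_n-H_n)(x_n,z)}{h_n}-S_a(x_0,z)+o(1).$$
Integrate against $-w$ and use (18) and (19):
$$0\ge\mathscr L_av(x_0)+\int S_a(x_0,z)\,w(dz)-C\delta=A_a(x_0)-C\delta .$$
As $\delta$ was arbitrary, $A_a(x_0)\le0$. Step 3 gives $\sum_a\pi(a\mid x_0)A_a(x_0)=0$, so $\max_aA_a(x_0)=0$. This proves claim 3. ∎

## Appendix B Tools from Elliptic and Parabolic Theory

**(B1) Heat kernels** (Friedman, 1964, Ch. 1; Aronson, 1968). For bounded Borel $u$, the function $P^a_tu$ is $C^{1,2}$ for $t>0$ and solves $\partial_tP_t^au=\mathscr L_aP^a_tu$. For $0<t\le1$, we have $\|\nabla P^a_tu\|_\infty\le Ct^{-1/2}\|u\|_\infty$. For such $t$, the transition density on $\mathbb R^d$ is at least $ct^{-d/2}$ when $|x-x'|\le4\sqrt t$.

Call $v\in C(\mathcal X)$ a *supersolution* if for every $x$ there are an action $a$ and a $C^2$ function $f\ge v$ with $f(x)=v(x)$ and $\mathscr L_af(x)\le1$.

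**(B2) Lin's estimate** (Lin, 1986; Armstrong et al., 2012, Proposition 3.1). Let $v$ be a supersolution with $|v|\le2$, and let $K\ge1$. For $x$ outside a set of measure $CK^{-\varepsilon}$, there is $p$ with $|p|\le CK$ and
$$v(x')\ge v(x)+\langle p,x'-x\rangle-K|x'-x|^2\quad\text{for all }x'\in\mathbb R^d .$$

**(B3) Weak Harnack inequality** (Caffarelli and Cabré, 1995, Theorem 4.8). Let $R\le1/8$, and let $v$ be a supersolution that is nonnegative on $B(x,2R)$. If $v\ge m$ on a quarter of $B(x,R)$, then $v\ge cm-CR^2$ on all of $B(x,R)$.

The cited forms of (B2) and (B3) have no drift term. To reduce to them, consider $s\,v(x)$ for $s\in(1,2)$, together with the operator
$$\tfrac12\operatorname{Tr}(\sigma_a\sigma_a^\top\nabla_x^2)+s\langle b_a,\nabla_x\partial_s\rangle+L\,\partial_s^2 .$$
For a large constant $L$ this operator is uniformly elliptic, and it maps $s f(x)$ to $s\mathscr L_af(x)\le2$. So $s\,v(x)$ is a viscosity supersolution of a Pucci inequality with right side $2$, which gives (B3). For (B2), subtract $s^2/L$ to make the right side zero, apply the cited estimate, and use Fubini's theorem. Since $v$ is bounded, a locally touching paraboloid has slope $O(K)$, and it touches globally once its opening is multiplied by a constant.

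**(B4) Second-order expansions.** A continuous $u$ has a second-order expansion at almost every point where $\Theta_0u<\infty$. To see this, let $E=\{\Theta_0u\le K\}$. The supremum of the lower paraboloids based at points of $E$ is semiconvex, and the infimum of the upper ones is semiconcave. These functions enclose $u$ and agree on $E$. By Alexandrov's theorem both have expansions almost everywhere, and the expansions coincide at density points of $E$.

If a bounded continuous $v$ has a second-order expansion at $x_0$, then some $C^2$ function with the same expansion lies below $v$ near $x_0$ (Crandall et al., 1992, §2). Patching it to the constant $\inf v$ with a cutoff makes it lie below $v$ everywhere.

**(B5) Sobolev theory** (Krylov, 1980, Ch. 2; Krylov, 2008, Ch. 11). A controlled process almost surely spends zero time in any given Lebesgue-null set. Itô's formula holds along it for functions in $W^{2,p}(\mathcal X)$ with $p>d$. If $\mathscr L$ has continuous, uniformly elliptic second-order coefficients and bounded Borel drift, then for bounded Borel $f$ the equation $U-\mathscr LU=f$ has a solution with $\|U\|_{W^{2,p}}\le C\|f\|_\infty$.
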